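\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tc}{t_{\mathrm{count}}}
\newcommand{\ti}{t_{\mathrm{id}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\title{Counting and Identifying Agreeing Analyses Under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When many analyses are applied to one data set, we may ask how many of their population effects agree, or we may ask which ones agree. The first question appears much less demanding. We prove that, for Gaussian estimates with any known covariance, the two have the same minimax resolution up to a subpolynomial factor and constant changes in the permitted errors. If the agreeing weight can be estimated at some tolerance, then the agreeing analyses can be identified, apart from a small weight of exceptions, at a tolerance larger by a factor of order $(d\log m)^\gamma$. Here $m$ is the number of analyses, $d$ is the rank of the covariance and $\gamma>0$ is arbitrary. An anticoncentration criterion determines the common resolution. The same equivalence holds for estimating the proportion of negligible effects. The proof extends moment matching from product priors to priors whose Gaussian smoothing satisfies a Poincar\'e inequality, and shows that these priors are the only obstruction. An unbounded factor is necessary, and the common resolution can be polynomially smaller than the standard errors.
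\end{abstract}

\section{Introduction}
Imagine a report stating that two thirds of the defensible analyses of a study have nearly the same population effect. A reader will want to know which analyses these are. Can the data support the report while leaving that question open? The issue arises in multiverse and many-analyst studies \citep{steegen2016,silberzahn2018}, where the estimates share observations and may be dependent in almost any way.

\citet{chatterjee2026} measures agreement by the largest weight of effects in an interval of given length, and obtains confidence bands by projecting a region for all pairwise contrasts. That work stresses that its certificates are existential. Different points of the region may have different agreeing subsets, and a bound that commits to one subset can be arbitrarily larger than the sharp bound. These statements concern one confidence region. They leave open how finely any procedure can resolve agreement, and whether proving existence is statistically easier than identification.

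For independent estimates, problems of this type are well understood. Nonsmooth summaries of $m$ normal means can be estimated at a resolution only logarithmically finer than the standard error \citep{lepski1999,cai2011}. See \citet{jin2007} and \citet{carpentier2019} for the number of null effects, \citet{kania2025} for tolerant testing, and \citet{valiant2011} for the corresponding phenomenon in discrete distributions. The lower bounds match moments coordinate by coordinate, and so depend on a product structure. Work on correlated estimates has described the fluctuation of their empirical distribution and ways of adjusting for it \citep{efron2010,fan2012,azriel2015}. We know of no minimax theory that covers a general covariance. The independent answer cannot simply carry over, since dependence may turn the logarithmic gain into a polynomial one.

We show that one feature survives for every covariance: counting is never more than subpolynomially easier than identification. The link between them is a class of priors. Suppose a prior cannot be split into statistically separated parts, in the sense of a Poincar\'e inequality. Then a sum of a few independent draws from it is indistinguishable from a similar sum with an added Gaussian component. The first sum keeps some of the ties among the effects and the second destroys them, so accurate counting is possible only if such priors have few ties that are uncertain. Conversely, when they have few such ties, we can repeatedly shorten a list of candidate agreement patterns until one remains. Neither argument uses any structure in the covariance.

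\section{The population quantity}
Let $X\sim N_m(\theta,V)$, where $\theta\in\R^m$ is unrestricted and $V$ is known, of rank $d\ge1$. Put $D=d\log(em)$. The analyses carry fixed positive weights $w_i$ with total one, and $w(S)=\sum_{i\in S}w_i$. Following \citet{chatterjee2026}, the agreeing weight at tolerance $t$ is
\[
 A_t(\theta)=\max_{a\in\R}w\{i:a\le\theta_i\le a+t\},
\]
and its inverse $R_q(\theta)=\min\{t:A_t(\theta)\ge q\}$ is the length of the shortest interval holding weight $q$. Procedures may be randomized.

Fix $K\ge1$. We say that \emph{counting} is possible at $(t,K,\varepsilon)$ if some estimator satisfies, for every $\theta$ and with probability at least $2/3$,
\begin{equation}\label{eq:count}
 A_t(\theta)-\varepsilon\le\widehat A\le A_{Kt}(\theta)+\varepsilon .
\end{equation}
\emph{Identification} is possible at $(t,K,\eta)$ if some set $\widehat S\subseteq[m]$ satisfies, for every $\theta$ and with probability at least $1-\eta$,
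\begin{equation}\label{eq:id}
 w(\widehat S)\ge A_t(\theta)-\eta,\qquad
 \min_{a\in\R}w\{i\in\widehat S:\theta_i\notin[a,a+Kt]\}\le\eta .
\end{equation}
Each property is inherited by larger $t$, because we may shrink $X$ and add independent noise to restore its covariance. The infimal tolerances are denoted by $\tc(K,\varepsilon)$ and $\ti(K,\eta)$.

Any informative existential certificate solves the counting problem. Let $U_q$ be a simultaneous 95\% upper confidence bound for $R_q$. Suppose that, with probability at least $3/4$, we have $U_q\le Kt$ for every $q$ with $R_{q+\varepsilon}(\theta)\le t$. Then $\sup\{q:U_q\le Kt\}$, with the empty supremum taken as zero, satisfies (\ref{eq:count}). Lower bounds on $\tc$ therefore apply to all confidence procedures, whether or not they project a contrast region.

\section{Equivalence of counting and identification}
\begin{theorem}[Equivalence]\label{thm:main}
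For every $\gamma>0$, $0<\eta\le1/3$ and $K\ge1$, there are constants $\varepsilon>0$, $K'$ and $C$, depending only on $(\gamma,\eta,K)$, such that
\[
 \tc(K',\eta)\le\ti(K',\eta)\le C D^{\gamma}\,\tc(K,\varepsilon)
\]
for every $m$, every covariance $V$ and all weights with $\max_iw_i\le\varepsilon$.
\end{theorem}
The first inequality follows by taking $\widehat A=w(\widehat S)$. The second says that the ability to estimate a single number implies the ability to recover a subset of $[m]$. If $V$ is inversely proportional to the sample size, a sample larger by a factor of order $D^{2\gamma}$ permits identification at the original tolerance. The condition on the weights holds for equal weights once $m\ge1/\varepsilon$.

To describe the common resolution, write $V=BB^\top$ with $B\in\R^{m\times d}$, and let $g$ denote a standard normal vector in $\R^d$. Let $\cE=[m]^2$. For $e=(i,j)$, put $\theta_e=\theta_i-\theta_j$ and $\omega_e=w_iw_j$, so that $\omega$ is a probability measure on $\cE$. A random vector $Y$ has \emph{Poincar\'e constant at most $c$} if $\Var h(Y)\le c\,\E|\nabla h(Y)|^2$ for all smooth $h$. We call the law of $\mu\in\R^d$ a \emph{Poincar\'e prior} if $\mu+g$, with $g$ independent of $\mu$, has Poincar\'e constant at most 6. The prior itself may be discrete.

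For $M\ge1$ and $\delta>0$, define $\rho(M,\delta)$ as the infimum of those $s_0>0$ such that, for every Poincar\'e prior and every $s\ge s_0$, the vector $\theta=B\mu$ satisfies
\begin{equation}\label{eq:crit}
 \sum_{e\in\cE}\omega_e\,\Pp(|\theta_e|\le s)\,\one\{\E\theta_e^2>M^2s^2\}\le\delta .
\end{equation}
Thus, above the scale $\rho$, few contrasts are both large in mean square and frequently small. The definition involves no estimator or test.

\begin{theorem}[Criterion]\label{thm:crit}
\textup{(a)} For all $\gamma,\delta>0$ and $K\ge1$, there are $\varepsilon>0$, $M$ and $C$ such that
\[
 \rho(M,\delta)\le Cd^\gamma\,\tc(K,\varepsilon)\qquad\text{whenever }\max_iw_i\le\varepsilon .
\]
\textup{(b)} For all $\gamma>0$ and $0<\eta<1$, there is $\delta>0$ with the following property. For each $M$ there are $K'$ and $C$ such that
\[
 \ti(K',\eta)\le CD^\gamma\rho(M,\delta).
\]
Moreover, for $t>CD^\gamma\rho(M,\delta)$ there is an estimator $\widehat E\subseteq\cE$ such that, for every $\theta$ and with probability at least $1-\eta$,
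\[
 \omega\{e\notin\widehat E:|\theta_e|\le t\}+\omega\{e\in\widehat E:|\theta_e|>K't\}\le\eta .
\]
None of the constants depends on $m$, $V$ or $w$.
\end{theorem}
Theorem~\ref{thm:main} follows by applying (b) and then (a), each with $\gamma/2$. The last assertion recovers the agreement relation among all pairs, including pairs outside the largest cluster. The argument also applies when effects are compared with zero, as in multiple testing.

\begin{theorem}[Proportion of negligible effects]\label{thm:null}
Let $\pi_t(\theta)=w\{i:|\theta_i|\le t\}$. For all $\gamma,\eta>0$ and $K\ge1$, there are $\varepsilon>0$, $K'$ and $C$ such that the following holds for every $m$, $V$ and $w$. Suppose some estimator lies in $[\pi_{t_0}(\theta)-\varepsilon,\pi_{Kt_0}(\theta)+\varepsilon]$ with probability at least $2/3$ for every $\theta$. Then for $t>CD^\gamma t_0$ there is a set $\widehat S$ such that, for every $\theta$ and with probability at least $1-\eta$,
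\[
 w\{i\notin\widehat S:|\theta_i|\le t\}+w\{i\in\widehat S:|\theta_i|>K't\}\le\eta .
\]
\end{theorem}

\section{The two reductions}
\subsection{Moment matching without independence}
The following result supplies the indistinguishable priors for Theorem~\ref{thm:crit}(a).

\begin{theorem}[Hidden Gaussian component]\label{thm:hidden}
For every $k\ge2$ there are $c,c^*\in[-1,1]^k$, with $|c|^2=k/2$ and $|c^*|^2=k/2-1/(2k^2)$, having the following property. Let $Y_1,\ldots,Y_k$ be independent copies of a vector in $\R^d$ with covariance $\Sigma$ and Poincar\'e constant at most one. Let $\Gamma\sim N_d(0,\Sigma)$ and $g$ be independent of them and of each other. For every $L>0$, the total variation distance between the laws of
\[
 \sum_{j=1}^kc_jY_j+\sqrt L\,g\qquad\text{and}\qquad
 \sum_{j=1}^kc_j^*Y_j+\frac{\Gamma}{\sqrt2\,k}+\sqrt L\,g
\]
is at most $k\sqrt d\,\{(k+1)/L\}^{(k+1)/2}$.
\end{theorem}
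We match power sums of the coefficients. This matches the first $k$ cumulant tensors whatever the dependence among coordinates, and the Poincar\'e inequality controls the remainder. A bounded number of terms requires only $L$ of order $d^{1/(k+1)}$, while $k$ of order $\log d$ allows $L$ of order $\log d$. The cumulant form of integration by parts goes back to \citet{barbour1986}, and iterating the Poincar\'e inequality in this way is related to the higher-order Stein kernels of \citet{fathi2021}.

\subsection{Shortening a list of agreement patterns}
For Theorem~\ref{thm:crit}(b) we need a supply of Poincar\'e priors. Write $I(\cdot\,;\cdot)$ for mutual information in nats.

\begin{lemma}[Decomposition]\label{lem:decomp}
Let $u$ take finitely many values. Suppose that, given each value, $Y\in\R^d$ has a density and Poincar\'e constant at most 3. There is a finite-valued $U$, conditionally independent of $Y$ given $u$, such that $I(u;U)\le2I(u;Y)$ and, given each value of $U$, the vector $Y$ has Poincar\'e constant at most 6.
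\end{lemma}
\citet{eldan2020} and \citet{elalaoui2022} give decompositions that control covariances at a small cost in information. Lemma~\ref{lem:decomp} controls all functions. Its proof uses the perturbation method of network information theory \citep{gohari2012,anantharam2013}.

Define $v_e\in\R^d$ by $(B\mu)_e=\langle v_e,\mu\rangle$. For $S\subseteq\cE$, put
\[
 \|\theta\|_S^2=\sum_{e\in S}\omega_e\theta_e^2,\qquad Q_S=\sum_{e\in S}\omega_ev_ev_e^\top .
\]
In the next two lemmas, $0<\delta\le1/4$, $M,L\ge1$, $H\ge\log(4/\delta)$, $\lambda=12M^2/\delta^2$ and $s>\sqrt L\,\rho(M,\delta)$.

\begin{lemma}[Compression]\label{lem:comp}
Every random set $T\subseteq\cE$ can be coupled with a random set $Z\subseteq\cE$ so that $I(T;Z)\le12H/L$, $\E\,\omega(T\setminus Z)\le6\delta$ and, with probability at least $1-\delta$,
\begin{equation}\label{eq:dom}
 \E(Q_Z\mid T)\preceq2\lambda Q_T+W_T,\qquad
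 \sqrt H\|W_T\|_F\le\lambda s^2,\qquad H\|W_T\|_{\op}\le\lambda s^2,
\end{equation}
where $W_T$ is a positive semidefinite matrix depending on $T$.
\end{lemma}
The set $Z$ nearly covers $T$ but carries little information about it. By (\ref{eq:dom}), disagreement on $Z$ is bounded by disagreement on $T$ plus a quadratic form. That form is small enough to be estimated for $e^{2H}$ choices of $T$ at once.

\begin{lemma}[Shortening]\label{lem:short}
Let $\theta=b+B\mu$, where $b$ is known and $\mu$ has a known prior with finite support. Let $\mathcal L$ be a known list of at most $e^H$ subsets of $\cE$, and let $S=S(\mu)\in\mathcal L$ always satisfy $\|\theta\|_S\le s$. Put $\kappa=47\delta^{1/8}$. From $Y=\mu+g$ one can construct a list of at most $\exp\{C_1(1+H/L)\}-1$ sets which, with probability at least $1-\kappa$, contains a set $S^+$ with
\[
 \|\theta\|_{S^+}\le C_0s,\qquad\omega(S\setminus S^+)\le\kappa .
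\]
Here $C_0\ge1$ depends only on $(M,\delta)$, and $C_1\ge\log(4/\delta)$ only on $\delta$. If $12H/L\le\delta$, the new list has a single member.
\end{lemma}
There are initially $e^{O(D)}$ possible agreement patterns. With $L$ of order $D^\gamma$, about $1/\gamma$ applications of Lemma~\ref{lem:short} leave one set.

\section{Illustrations}
\subsection{Independent estimates}
Take $V=I_m$ and equal weights. The usual deconvolution argument shows that the factor $D^\gamma$ in Theorem~\ref{thm:main} cannot be replaced by a constant. Smooth the indicator of $[-1/4,5/4]$ by a probability density that has mass at least $1-\varepsilon/2$ in $[-1/4,1/4]$ and Fourier transform supported in some $[-\Lambda,\Lambda]$. For the resulting function $\psi$, the quantity $\sup_am^{-1}\sum_i\psi\{(\theta_i-a)/t\}$ lies between $A_t-\varepsilon/2$ and $A_{2t}+\varepsilon/2$. Fourier inversion estimates these averages, uniformly in $a$, with mean error $O(m^{-1/2}e^{\Lambda^2/(2t^2)})$. Hence $\tc(2,\varepsilon)=O\{(\log m)^{-1/2}\}$.

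Now draw the $\theta_i$ independently and uniformly from $\{0,2Kt\}$. If $Kt$ is a small constant, they remain independent given $X$, with most posterior probabilities close to one half. Any chosen set of weight at least $0.4$ then contains, for large $m$, weight above $0.1$ from each group. Thus $\ti(K,0.1)\ge c/K$ for an absolute $c>0$.

\subsection{Many analyses driven by fewer sources of noise}
Let $m=d^2$, use equal weights, and let $B$ have independent $N(0,1/d)$ entries. The standard errors are close to one, and $\theta$ may depend arbitrarily on $B$. We claim that, with probability tending to one over $B$,
\begin{equation}\label{eq:example}
 \tc(K,1/3)\ge cK^{-1}d^{-1/4},\qquad\ti(K',\eta)\le Cd^{-1/4+\gamma},
\end{equation}
where $K'$ and $C$ depend only on $(\gamma,\eta)$. Two standard facts about $B$ suffice. By the Vapnik--Chervonenkis inequality, the entries of $B\mu$ have an empirical law within Kolmogorov distance $o(1)$ of $N(0,|\mu|^2/d)$, uniformly in $\mu$. Also $Q_\cE\preceq2B^\top B/m\preceq3I_d/d$.

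For the lower bound, compare $\mu=0$ with $\mu\sim N_d(0,d^{-1/2}I_d/4)$. The laws of $\mu+g$ are within total variation distance $0.1$. The first case has $A_t=1$, and the second has $A_{Kt}\le1/4$ with probability tending to one if $Kt\le cd^{-1/4}$.

For the upper bound we check (\ref{eq:crit}) for $s\ge d^{-1/4}$. Let $\Delta$ be the difference of two independent draws from a Poincar\'e prior. Then $\Delta+\sqrt2g$ is centered with Poincar\'e constant at most 12, so
\[
 \Var|\Delta|^2\le\Var|\Delta+\sqrt2g|^2\le576d .
\]
Write $\E|\Delta|^2=a^2s^2d$. If $a$ exceeds a large constant $a_0$, then $|\Delta|^2\ge a^2s^2d/2$ except with probability $O(a_0^{-4})$. Consequently
\[
 \sum_e\omega_e\Pp(|\theta_e|\le s)^2\le\E\,\omega\{e:|(B\Delta)_e|\le2s\}=O(1/a_0)+o(1),
\]
which gives (\ref{eq:crit}). If $a\le a_0$, then $\sum_e\omega_e\Var\theta_e\le2a_0^2s^2$, and Markov's and Chebyshev's inequalities give (\ref{eq:crit}) for large $M$. Hence $\rho(M,\delta)\le d^{-1/4}$, and Theorem~\ref{thm:crit}(b) proves (\ref{eq:example}).

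The common resolution is therefore $d^{-1/4}$, up to arbitrarily small powers of $d$. In contrast, an upper bound that is never below $R_q(X)$, such as the projection bound of \citet{chatterjee2026}, stays bounded away from zero at $\theta=0$ for each fixed $q$.

This example also shows that (\ref{eq:id}) must allow exceptional members. Suppose a rule returns, with probability $2/3$, a set of weight at least $A_t-1/5$ whose effects all lie within $Kt$ of each other. At $\theta=0$, some pair $e$ with $|v_e|\ge1$ is included with probability at least $0.4$. Moving to $\mu=2Kt\,v_e/|v_e|^2$ changes this probability by at most $Kt$ and makes the inclusion an error. Hence $Kt\ge1/15$.

\section{Discussion}
A procedure that certifies agreement without naming its members can gain only a subpolynomial factor in resolution, whatever the covariance. This is consistent with the unbounded gap found by \citet{chatterjee2026}, which concerns a fixed region and a retained weight tending to zero. Our comparison permits a small fixed error in the weight.

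The result has several limits. The covariance is known and the errors are Gaussian. The constants deteriorate quickly as $\gamma$ decreases, and the identifying rule is obtained from a minimax theorem, with no claim of efficient computation. Criterion (\ref{eq:crit}) is variational and must be evaluated for each family of covariances. Finally, the first illustration forces a loss of only $(\log m)^{1/2}$. We do not know whether $D^\gamma$ can always be replaced by a power of $\log D$.

\section*{Appendix: Proofs}
We use three standard facts. Poincar\'e constants add, at worst, under independent summation. An observation $N(\theta,V)$ can be split by external randomization into $r$ independent observations $N(\theta,rV)$. For $P\succeq0$ and $x>0$, Lemma~1 of \citet{laurent2000} gives
\begin{equation}\label{eq:lm}
 \Pp\bigl(|g^\top Pg-\tr P|>2\|P\|_F\sqrt x+2\|P\|_{\op}x\bigr)\le2e^{-x}.
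\end{equation}
Tensors carry the Hilbert--Schmidt norm.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:hidden}.}
\emph{The coefficients.} Let $T_k$ be the Chebyshev polynomial, and define $\mathcal DP(x)=\{P(x)-P(0)\}/x$. For $0\le u\le u_0=1/(2k^2)$, set
\[
 q_u=\sum_{n\ge0}\frac{(u/2)^n}{n!}\,\mathcal D^{2n}T_k .
\]
If $P$ has degree at most $k$, Bernstein's inequality for the trigonometric polynomial $P(\sin\varphi)$ gives $\|\mathcal DP\|_\infty\le(\pi k/2)\|P\|_\infty$ on $[-1,1]$. Thus $\|q_u-T_k\|_\infty\le e^{\pi^2/16}-1<1$. It follows that $q_u$ alternates in sign at the $k+1$ extrema of $T_k$. It therefore has $k$ simple roots $c_j(u)\in(-1,1)$, which are smooth in $u$. By construction,
\[
 z^kq_u(1/z)\equiv z^kT_k(1/z)\,e^{uz^2/2}\pmod{z^{k+1}}.
\]
Taking formal logarithms shows that the power sums $\sum_jc_j(u)^l$ are constant for $1\le l\le k$, $l\ne2$, and that $\sum_jc_j(u)^2=k/2-u$. Writing a dot for $d/du$, we obtain
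\begin{equation}\label{eq:power}
 \sum_j\dot c_jc_j^l=-\tfrac12\one\{l=1\},\qquad0\le l\le k-1 .
\end{equation}
Unless $T_k(x)=0$, the polynomial $u\mapsto q_u(x)$ has at most $k/2$ roots. Integrating this count over $x\in[-1,1]$ gives $\sum_j\int_0^{u_0}|\dot c_j|\,du\le k$. Put $c=c(0)$ and $c^*=c(u_0)$.

\emph{The expansion.} Let $\kappa_l$ be the cumulant tensors of $Y=Y_1$. For smooth $f:\R^d\to\R^d$ with bounded derivatives, we claim that
\begin{equation}\label{eq:cum}
 \Bigl|\E\langle Y,f(Y)\rangle-\sum_{l=0}^{k-1}\frac1{l!}\langle\kappa_{l+1},\E\nabla^lf(Y)\rangle\Bigr|
 \le\sqrt d\,\sup\|\nabla^kf\| .
\end{equation}
For a polynomial map of degree below $k$, the left side vanishes. This follows by comparing coefficients in $\nabla\mathcal M=\mathcal M\nabla\log\mathcal M$, where $\mathcal M$ is the moment generating function of $Y$. By solving a triangular system, we may subtract such a polynomial from $f$ and arrange that $\E\nabla^lf(Y)=0$ for all $l<k$. Then $k$ applications of the Poincar\'e inequality give $\E|f(Y)|^2\le\E\|\nabla^kf(Y)\|^2$. Since $\E f(Y)=0$ and $\E|Y-\E Y|^2\le d$, the Cauchy--Schwarz inequality proves (\ref{eq:cum}).

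\emph{The interpolation.} For measurable $0\le h\le1$, let $F(x)=\E h(x+\sqrt Lg)$. Bessel's inequality for Hermite polynomials gives $\|\nabla^nF\|\le\sqrt{n!}\,L^{-n/2}$ everywhere. With $Z_u=\sum_jc_j(u)Y_j+\sqrt u\,\Gamma$,
\[
 \frac d{du}\E F(Z_u)=\sum_j\dot c_j\,\E\langle Y_j,\nabla F(Z_u)\rangle+\tfrac12\langle\Sigma,\E\nabla^2F(Z_u)\rangle .
\]
Apply (\ref{eq:cum}) to $Y_j$, conditionally on the other variables. The $j$th expectation equals $\sum_{l<k}c_j^l\langle\kappa_{l+1},\E\nabla^{l+1}F(Z_u)\rangle/l!$, up to an error of at most $\{d(k+1)!\}^{1/2}L^{-(k+1)/2}$. By (\ref{eq:power}) and $\kappa_2=\Sigma$, the main terms cancel the last term of the display. Integrating over $u$ proves the theorem.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:crit}(a).}
We may assume $\delta<1$. Take $k=\max(2,\lceil1/\gamma\rceil)$, and choose $\varepsilon$ so that $(40\sqrt\varepsilon)^{1/(2k)}\le\delta/2$. Suppose counting is possible at $(t,K,\varepsilon)$. Fix a Poincar\'e prior, and write $\theta=B\mu$, $\sigma_e^2=\Var\theta_e$ and $p_e=\Pp(|\theta_e|\le s)$. The standard deviations $\sigma_{ij}$ form a pseudometric on $[m]$.

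\emph{Two indistinguishable priors.} Let $\theta^{(j)},\tilde\theta^{(j)}$, $j\le k$, be independent copies of $\theta$, and let $G\sim N_m(0,\Cov\theta)$ be independent of them. Define
\[
 \xi=\sum_jc_j(\theta^{(j)}-\tilde\theta^{(j)}),\qquad
 \xi^*=\sum_jc_j^*(\theta^{(j)}-\tilde\theta^{(j)})+G/k .
\]
Apply Theorem~\ref{thm:hidden} to $(\mu-\tilde\mu+\sqrt2g)/\sqrt{12}$, with $L=(k+1)(k^2d/\varepsilon^2)^{1/(k+1)}$, and multiply by $\sqrt{12}B$. On both sides the independent Gaussian noise has total covariance $\tau^2V$, where $\tau^2=k+12L$. Thus the laws of $\xi+\tau Bg$ and $\xi^*+\tau Bg$ are within total variation distance $\varepsilon$. With $x_0=2ks$, we also have
\begin{equation}\label{eq:three}
 \Pp(|\xi_e|\le x_0)\ge p_e^{2k},\qquad\E\xi_e^2=k\sigma_e^2,\qquad\Pp(|\xi_e^*|\le x)\le kx/\sigma_e .
\end{equation}

\emph{The consequence of counting.} The median of $N_\varepsilon$ independent counting estimates satisfies (\ref{eq:count}) with probability $1-\varepsilon$, for some $N_\varepsilon$ depending only on $\varepsilon$. Assume $s\ge\tau N_\varepsilon^{1/2}t$, a threshold that is at most $Cd^\gamma t$. By splitting and rescaling, for every $x\ge x_0$ there is an estimator in $[0,1]$ whose mean under covariance $\tau^2V$ lies between $A_x-2\varepsilon$ and $A_{Kx}+2\varepsilon$ at every mean vector.

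For $J\subseteq[m]$, let $A_x^J$ be the largest weight of analyses from $J$ in an interval of length $x$. Add the same vector $b$ to $\xi$ and $\xi^*$, with $b_i=0$ on $J$ and $b_i=ia$ elsewhere, and let $a\to\infty$. Comparing the means of the estimator, and using $\max_iw_i\le\varepsilon$, gives
\[
 \E A_x^J(\xi)\le\E A_{Kx}^J(\xi^*)+6\varepsilon .
\]
Put $\Lambda=kK/\varepsilon^2$ and $\beta(J,y)=\max_{i\in J}w\{l\in J:\sigma_{il}\le y\}$, with $\beta(\varnothing,y)=0$. The pairs with $\sigma_e>\Lambda x$ and $|\xi^*_e|\le Kx$ have expected weight at most $\varepsilon^2$, by (\ref{eq:three}). An interval attaining $A^J_{Kx}(\xi^*)$ contains such pairs of weight at least $\{A^J_{Kx}(\xi^*)-\beta(J,\Lambda x)\}_+^2$. Therefore
\begin{equation}\label{eq:star}
 \E A_x^J(\xi)\le\beta(J,\Lambda x)+7\varepsilon\qquad(J\subseteq[m],\ x\ge x_0).
\end{equation}

\emph{Light and heavy analyses.} Let $J_i=\{l:\sigma_{il}\le\Lambda x_0\}$. Call $i$ light if $w(J_i)\le\sqrt\varepsilon$, and heavy otherwise. Take $J$ to be the set of light analyses. The weight of $J$ within distance $x_0$ of any $\xi_i$ is at most $2A^J_{x_0}(\xi)$. By (\ref{eq:star}), pairs with a light member contribute at most $4(\sqrt\varepsilon+7\varepsilon)\le32\sqrt\varepsilon$ to $\sum_e\omega_e\Pp(|\xi_e|\le x_0)$.

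Put $y=\Lambda x_0\sqrt{k/\varepsilon}$ and $x_1=x_0+2y$, and define $M_0$ by $M_0s=\Lambda x_1+2\Lambda x_0$. Let $i,j$ be heavy with $\sigma_{ij}>M_0s$, and take $J=J_i\cup J_j$. Then $\beta(J,\Lambda x_1)\le\max\{w(J_i),w(J_j)\}$. By Chebyshev's inequality, the members of $J$ farther than $y$ from their own center, $\xi_i$ or $\xi_j$, have expected weight at most $\varepsilon$. The remaining members of each group fit in an interval of length $x_1$, and both groups fit together when $|\xi_i-\xi_j|\le x_0$. Hence
\[
 \E A^J_{x_1}(\xi)\ge\max\{w(J_i),w(J_j)\}+\sqrt\varepsilon\,\Pp(|\xi_i-\xi_j|\le x_0)-\varepsilon,
\]
and (\ref{eq:star}) bounds this probability by $8\sqrt\varepsilon$.

Together with (\ref{eq:three}), the two cases give $\sum_e\omega_ep_e^{2k}\one\{\sigma_e>M_0s\}\le40\sqrt\varepsilon$. By Jensen's inequality, these pairs contribute at most $\delta/2$ to (\ref{eq:crit}). If instead $\sigma_e\le M_0s$ and $\E\theta_e^2>M^2s^2$, Chebyshev's inequality gives $p_e\le M_0^2\{(M^2-M_0^2)^{1/2}-1\}^{-2}$, which is at most $\delta/2$ for large $M$. This proves (\ref{eq:crit}).

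\medskip\noindent\textit{Proof of Lemma~\ref{lem:decomp}.}
For a law $\alpha$ of $u$, keep the conditional laws of $Y$ fixed and put $\varphi(\alpha)=2I_\alpha(u;Y)-\operatorname{Ent}(\alpha)$, where $\operatorname{Ent}$ is Shannon entropy. This function is continuous on the simplex. By compactness and Carath\'eodory's theorem, some representation of the given law of $u$ as a finite mixture minimizes the average of $\varphi$. Let $U$ label its components. Comparison with the one-component representation gives $I(u;U)+2I(u;Y\mid U)\le2I(u;Y)$.

Fix a component $\alpha$ and a function $f(u)$ with mean zero under it. The second derivative of $\varphi\{(1+xf)\alpha\}$ at $x=0$ is $\Var f-2\Var\E(f\mid Y)$. It must be nonnegative, since otherwise splitting $\alpha$ into $(1\pm xf)\alpha$ would lower the average. Thus conditional expectation from $u$ to $Y$ has squared norm at most $1/2$ on centered functions, and so does its adjoint. Under $\alpha$ we obtain $\Var\E\{h(Y)\mid u\}\le\frac12\Var h(Y)$, and hence
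\[
 \Var h(Y)\le2\,\E\Var\{h(Y)\mid u\}\le6\,\E|\nabla h(Y)|^2 .
\]

\medskip\noindent\textit{Proof of Lemma~\ref{lem:comp}.}
For each value of $T$, let $\mathcal A_T$ be the compact convex set of matrices $A=A_1+A_2$ with
\[
 A_1,A_2\succeq0,\qquad\|A_1\|_F^2\le H,\qquad\tr A_2\le H,\qquad\tr(Q_TA)\le s^2 .
\]
We first construct $Z$ for a fixed assignment $A_T\in\mathcal A_T$.

\emph{An auxiliary prior.} The eigenvalues of $A_1$ exceeding one have sum at most $H$. Moving them to the second term gives $A_T=A_T'+A_T''$, where both terms are positive semidefinite, $A_T'\preceq I_d$, $\|A_T'\|_F^2\le H$ and $\tr A_T''\le2H$. Let $z$ be uniform on $[-\sqrt3,\sqrt3]^d$ and $g'$ be standard normal, independently. Define
\[
 \mu=(A_T'')^{1/2}z+(A_T')^{1/2}g',\qquad\theta=B\mu,\qquad Y=\mu/\sqrt L+g .
\]
Partition the cube into finitely many small cubes, and let $u$ record $T$ and the cube containing $z$. Given $u$, the Gaussian part of $Y$ has covariance at most $2I_d$. The uniform part has Poincar\'e constant at most one if the cubes are small enough. Lemma~\ref{lem:decomp} therefore applies. Bounding information by the mean divergence from $N_d(0,I_d)$ gives
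\[
 I(u;Y)\le I(T,z;Y)\le\E\Bigl(\frac{\tr A_T''}{2L}+\frac{\|A'_T\|_F^2}{4L^2}\Bigr)\le\frac{2H}L .
\]
Generate $U$ from $u$ as in that lemma. Then $I(T;U)\le4H/L$, and given $U$ the law of $\mu/\sqrt L$ is a Poincar\'e prior.

\emph{A set for this prior.} Let $Z_0=\{e:\E(\theta_e^2\mid U)\le M^2s^2/\delta\}$. Applying (\ref{eq:crit}) given $U$, at scale $s/\sqrt{\delta L}$, shows that
\[
 \E\,\omega\{e\notin Z_0:|\theta_e|\le s/\sqrt\delta\}\le\delta .
\]
Since $\E\|\theta\|_T^2=\E\tr(Q_TA_T)\le s^2$, Markov's inequality gives $\E\,\omega\{e\in T:|\theta_e|>s/\sqrt\delta\}\le\delta$. Thus $\E\,\omega(T\setminus Z_0)\le2\delta$.

Given $T$, the variable $\theta_e$ is log-concave with variance $\sigma^2=v_e^\top A_Tv_e$. If $\sigma>0$, its density is at most $1/\sigma$, so its second moment over any event of probability $a$ is at least $a^3\sigma^2/12$. Let $Z$ be the intersection of three copies of $Z_0$ that are conditionally independent given $T$. Then
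\[
 \E\tr(Q_ZA_T)=\sum_e\omega_e\,\E\{\Pp(e\in Z_0\mid T)^3\,v_e^\top A_Tv_e\}
 \le12\sum_e\omega_e\,\E(\theta_e^2\one\{e\in Z_0\})\le\frac{12M^2s^2}\delta .
\]
Moreover,
\begin{equation}\label{eq:chan}
 I(T;Z)\le12H/L,\qquad\E\,\omega(T\setminus Z)\le6\delta .
\end{equation}

\emph{One set for all assignments.} The conditional laws of $Z$ given $T$ that satisfy (\ref{eq:chan}) form a compact convex set. The quantity $\E\tr(Q_ZA_T)$ is bilinear in this law and in the assignment. By the minimax theorem, one law satisfies (\ref{eq:chan}) and
\[
 \E\max_{A\in\mathcal A_T}\tr(\bar Q_TA)\le12M^2s^2/\delta,\qquad\bar Q_T=\E(Q_Z\mid T).
\]
With probability at least $1-\delta$, the maximum is at most $\lambda s^2$. For such $T$, let $W_T$ be the positive part of $\bar Q_T-2\lambda Q_T$; we may assume it is nonzero. Take $A$ to be either $\sqrt HW_T/\|W_T\|_F$ or $H$ times the projection on a leading eigenvector of $W_T$. Then $\tr(\bar Q_TA)-2\lambda\tr(Q_TA)$ equals $\sqrt H\|W_T\|_F$ or $H\|W_T\|_{\op}$, respectively. If $\tr(Q_TA)>s^2$, scaling $A$ down to equality would give a member of $\mathcal A_T$ with value at least $2\lambda s^2$, a contradiction. Hence $A\in\mathcal A_T$, which gives both norm bounds in (\ref{eq:dom}).

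\medskip\noindent\textit{Proof of Lemma~\ref{lem:short}.}
Let $\mu'$ be drawn from the posterior given $Y$, and put $S'=S(\mu')$ and $T=S\cap S'$. Apply Lemma~\ref{lem:comp} to the unconditional law of $T$, and draw $Z$ given $T$ independently of everything else. Write $a_e(T)=\Pp(e\in Z\mid T)$.

\emph{Disagreement on $S'\cap Z$.} Fix an ordered pair $(S,S')$ from $\mathcal L$ whose intersection satisfies (\ref{eq:dom}). Define affine maps of $x\in\R^d$ by
\[
 \phi(x)=\bigl(\sqrt{\omega_ea_e(T)}\,(b+Bx)_e\bigr)_{e\in S'},\qquad
 \psi(x)=\bigl(\sqrt{\omega_e}\,(b+Bx)_e\bigr)_{e\in T}.
\]
Their linear parts satisfy $\Phi^\top\Phi\preceq2\lambda\Psi^\top\Psi+W_T$. Consequently $\Phi=\sqrt{2\lambda}\,O_1\Psi+O_2W_T^{1/2}$ for two matrices $O_1,O_2$ of operator norm at most one. Thus $\chi=\phi-\sqrt{2\lambda}\,O_1\psi$ is affine with linear part $\Xi=O_2W_T^{1/2}$, and $P=\Xi^\top\Xi\preceq W_T$. These objects do not depend on $Y$.

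We have
\[
 |\chi(Y)|^2-\tr P=|\chi(\mu)|^2+2\langle\chi(\mu),\Xi g\rangle+(g^\top Pg-\tr P).
\]
Put $x_*=2H+\log(4/\delta)\le3H$. Except with probability $2e^{-x_*}$, the linear term is at most $|\chi(\mu)|^2/2+4x_*\|P\|_{\op}$ in absolute value. Use (\ref{eq:lm}) for the last term, and take a union bound over at most $e^{2H}$ pairs. With probability at least $1-\delta$, all pairs satisfy
\begin{equation}\label{eq:quad}
 \bigl||\chi(Y)|^2-\tr P-|\chi(\mu)|^2\bigr|\le\tfrac12|\chi(\mu)|^2+22\lambda s^2 .
\end{equation}
The same holds with $\mu'$ in place of $\mu$, because $(\mu',Y)$ and $(\mu,Y)$ have the same law.

For the realized pair, each of $|\psi(\mu)|$, $|\psi(\mu')|$ and $|\phi(\mu')|$ is at most $s$. Hence $|\chi(\mu')|^2\le6\lambda s^2$. The two versions of (\ref{eq:quad}) give $|\chi(\mu)|^2\le106\lambda s^2$, and so $|\phi(\mu)|\le12\sqrt\lambda\,s$. But $|\phi(\mu)|^2$ is the conditional mean of $\|\theta\|^2_{S'\cap Z}$ given $(\mu,Y,\mu')$. Two applications of Markov's inequality now show that
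\begin{equation}\label{eq:good}
 \|\theta\|_{S'\cap Z}\le12\sqrt{\lambda/\delta}\,s,\qquad\omega(T\setminus Z)\le\sqrt\delta
\end{equation}
except with probability $4\delta+6\sqrt\delta\le10\sqrt\delta$.

\emph{Replacing $Z$ by a short list.} The set $Z$ depends on the unknown $T$. We replace it by independent draws from its marginal law $\nu$, as in channel simulation by rejection sampling \citep{harsha2010}. Put $I_0=12H/L$ and $\zeta=\exp\{(I_0+1)/\delta\}$. The positive part of $\log\{\Pp(Z\mid T)/\nu(Z)\}$ has mean at most $I_0+1$, so this ratio exceeds $\zeta$ with probability at most $\delta$. Outside an event of probability $2(10\sqrt\delta+\delta)$ for $(\mu,Y,\mu')$, there is conditional probability at least $1/2$ that (\ref{eq:good}) holds and the ratio is at most $\zeta$. The sets satisfying (\ref{eq:good}) then have $\nu$-probability at least $1/(2\zeta)$.

It follows that $N=\lceil2\zeta\log(1/\delta)\rceil$ independent draws from $\nu$ include a set satisfying (\ref{eq:good}), except with probability $23\sqrt\delta$. If $I_0\le\delta$, Pinsker's inequality shows that $N=1$ suffices.

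\emph{The new list.} Take $n=\lceil\delta^{-1/4}\rceil$ conditionally independent posterior draws, with sets $S^1,\ldots,S^n$. List all unions $\bigcup_{l\le n}(S^l\cap Z_l)$ in which each $Z_l$ is one of the $N$ draws from $\nu$. There are at most $N^n$ of them, which gives the stated size. With $p_e=\Pp(e\in S\mid Y)$,
\[
 \E\,\omega\Bigl(S\setminus\bigcup_lS^l\Bigr)=\sum_e\omega_e\,\E\{p_e(1-p_e)^n\}\le\frac1n .
\]
Except with probability $\delta^{1/8}+23n\sqrt\delta\le\kappa$, this weight is at most $\delta^{1/8}$ and each $S^l$ has a set $Z_l$ satisfying (\ref{eq:good}). The corresponding union $S^+$ has $\omega(S\setminus S^+)\le\delta^{1/8}+n\sqrt\delta\le\kappa$ and $\|\theta\|_{S^+}\le12\sqrt{n\lambda/\delta}\,s$.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:crit}(b).}
Write $\theta=b+B\mu$ with $b\in\ker V$. Observing $X$ is equivalent to observing $b$ and $\mu+g$. Put $r=\lceil1/\gamma\rceil$ and split the observation into $r+1$ independent copies. This multiplies $\rho$ by $\sqrt{r+1}$, a factor that we absorb into $C$. Let $\kappa'=(r+1)\kappa$, $L=48C_1D^\gamma/\delta$ and $t>\sqrt L\,\rho(M,\delta)$.

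\emph{Iteration.} Fix $b$ and a prior on $\mu$ with finite support. The set $S_0=\{e:|\theta_e|\le t\}$ satisfies $\|\theta\|_{S_0}\le t$. It is determined by the signs of $2m^2$ affine functions on $\R^d$, so it belongs to a known list of at most $(1+4m^2)^d\le e^{2D}$ sets. Put $H_0=C_1+2D$ and $H_{j+1}=C_1(1+H_j/L)$.

Apply Lemma~\ref{lem:short} successively, each time with a fresh copy and conditionally on the lists constructed so far. After each of the first $r$ rounds, append the empty set to the list. Let $S_{j+1}$ be its first member with $\|\theta\|_{S_{j+1}}\le C_0^{j+1}t$ and $\omega(S_j\setminus S_{j+1})\le\kappa$, or the empty set if there is none. This is a function of $\mu$ and the lists, as the next round requires. Since
\[
 H_r\le2C_1+(C_1/L)^rH_0\le4C_1,
\]
we have $12H_r/L\le\delta$, and the final round returns a single set $\widehat E$. With $K_0=C_0^{r+1}$ and probability at least $1-\kappa'$,
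\begin{equation}\label{eq:final}
 \|\theta\|_{\widehat E}\le K_0t,\qquad\omega\{e\notin\widehat E:|\theta_e|\le t\}\le\kappa' .
\end{equation}

\emph{Removing the prior.} For fixed $b$, the action space is finite and the model is dominated. Randomized rules form a weak$^*$ compact convex set, on which the probability of (\ref{eq:final}) at each $\mu$ is continuous and affine. The minimax theorem gives one rule for which (\ref{eq:final}) has probability at least $1-\kappa'$ at every $\mu$. To make the dependence on $b$ measurable, round its coordinates to a countable grid, with error at most $t/4$, and use the rule for the rounded vector at tolerance $2t$. This changes only $K_0$.

\emph{From pairs to a subset.} Call a pair erroneous if it is omitted from $\widehat E$ although $|\theta_e|\le t$, or included although $|\theta_e|>K_0t/\sqrt{\kappa'}$. On (\ref{eq:final}), erroneous pairs have weight at most $2\kappa'$. This proves the last assertion of the theorem when $2\kappa'\le\eta$, with $K'=2K_0/\sqrt{\kappa'}$.

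Call $i$ reliable if $w\{j:(i,j)\text{ is erroneous}\}\le\eta$. On (\ref{eq:final}), unreliable analyses have weight at most $2\kappa'/\eta$. Sample $n'=\lceil\eta^{-1}\log(3/\eta)\rceil$ analyses independently from $w$, and let $\widehat S$ be the heaviest of their neighborhoods $\{j:(i,j)\in\widehat E\}$. If all sampled analyses are reliable, the second condition in (\ref{eq:id}) holds. The first condition is trivial when $A_t\le\eta$. Otherwise, except with probability $\eta/3$, a sampled analysis lies in an interval attaining $A_t$; if it is reliable, its neighborhood has weight at least $A_t-\eta$. The total failure probability is at most $\kappa'+2n'\kappa'/\eta+\eta/3$. This is at most $\eta$ when $\delta$ is small enough in terms of $(\gamma,\eta)$ alone.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:null}.}
Replace $\cE$, $\omega_e$ and $\theta_e$ by $[m]$, $w_i$ and $\theta_i$, including in the definition of $\rho$. Lemmas~\ref{lem:comp} and~\ref{lem:short} and the derivation of (\ref{eq:final}) use only that the $\theta_e$ are at most $m^2$ linear forms with probability weights. They therefore apply unchanged, and it remains to bound $\rho$.

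Use $\xi$, $\xi^*$, $x_0$ and $\Lambda$ from the proof of Theorem~\ref{thm:crit}(a), with $t_0$ in place of $t$, and take $J=\{i:\sigma_i>\Lambda x_0\}$. Sending the coordinates outside $J$ to infinity removes them from $\pi_{x_0}$ and $\pi_{Kx_0}$. Comparing the means of the amplified estimator and using (\ref{eq:three}) gives
\[
 \sum_{i\in J}w_ip_i^{2k}\le\sum_{i\in J}w_i\Pp(|\xi^*_i|\le Kx_0)+5\varepsilon\le6\varepsilon .
\]
The last paragraph of that proof, with $M_0=2k\Lambda$, now yields $\rho(M,\delta)\le Cd^\gamma t_0$. Using $\gamma/2$ in each of the two steps completes the proof.

\end{document}
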